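# Approximation Schemes for Prescribed-Degree MST and Red-Blue Tours in Planar Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic polynomial time approximation scheme for the Prescribed-Degree MST problem in planar metrics. The input is a weighted planar graph, a set of terminals, and an exact degree (not an upper bound) for each terminal. The scheme finds a tree on the terminals that has these degrees and costs at most $1+\epsilon$ times the optimum in the shortest-path metric. Its running time is $2^{\mathrm{poly}(1/\epsilon)}$ times a fixed polynomial. The Euclidean plane, with or without polygonal obstacles, is a special case.

The same method yields approximation schemes for the Red-Blue Tour problem (bipartite TSP) in planar metrics, and for asymmetric TSP through all vertices of a planar graph in which the two directions of each edge differ in cost by a bounded factor.

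## 1 Introduction

An instance of the *prescribed-degree minimum spanning tree problem* consists of $n\ge2$ terminals in a metric space and a positive integer $d(v)$ for each, with $\sum_v d(v)=2n-2$. We want the cheapest tree on the terminals in which each $v$ has degree exactly $d(v)$. If two degrees are 1 and the rest are 2, this is the salesman path problem, which is NP-hard already in the Euclidean plane [19]. If there are many leaves, then choosing their neighbors is a transportation problem. In general the two difficulties occur together.

A *Polynomial Time Approximation Scheme* (PTAS) comes within a factor $1+\epsilon$ of the optimum in time polynomial for each fixed $\epsilon>0$. We seek such schemes for *planar metrics*, in which the terminals are some of the vertices of a given planar graph with nonnegative edge lengths, and distances are measured along shortest paths. Edges of the tree may cross or overlap. The Euclidean plane is a special case: draw every segment between two terminals, make every crossing a vertex, and round lengths to relative precision $\epsilon$. For polygonal obstacles, draw every unobstructed segment between terminals and obstacle corners.

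Most earlier work concerns upper bounds on the degrees. Fekete, Khuller, Klemmstein, Raghavachari and Young [10] obtained a 2-approximation in any metric when all bounds are at least 2. Singh and Lau [21] attain the optimum cost while missing the degree constraints by one. Arora and Chang [4] extended the Euclidean techniques of Arora [3] and Mitchell [17] to a quasipolynomial scheme for a uniform bound $d\ge3$. Exact algorithms for prescribed degrees were studied by Bojikian et al. [6].

These approximation schemes rely on a near-optimum solution that crosses each separator rarely. With prescribed degrees there may be none. Place $h$ terminals of degree 3 at one end of a long edge and $h+2$ leaves at the other. Every solution uses that edge $h+2$ times. The example also defeats the method of Baker [5] and Klein [14] for planar graphs, which contracts a light set of edges and pays for them afterwards. Here, contracting an edge can change the optimum by $\Theta(n)$ times its length. Le [15] recently embedded planar graphs into random graphs of logarithmic treewidth with expected distortion $1+\epsilon$. For our problem, however, the natural dynamic program stores an integer flow at each vertex of a bag, so this route takes quasipolynomial time.

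We show that a PTAS exists nonetheless. Throughout, $s$ denotes the input size.

**THEOREM 1** *Prescribed-degree MST in planar metrics has a deterministic $(1+\epsilon)$-approximation algorithm with running time $2^{\mathrm{poly}(1/\epsilon)}s^{O(1)}$.*

The degrees must be exact. Theorem 1 does not cover upper bounds that leave slack, and we return to this point in Section 5.

Two other problems combine connectivity and transportation in a similar way. In the *Red-Blue Tour* problem, also called bipartite TSP, there are equally many red and blue terminals, and we want a shortest tour on which the colors alternate. For general metrics, Anily and Hassin [2] gave a 2.5-approximation and Chalasani and Motwani [7] a 2-approximation. In *asymmetric TSP* the cost of an edge depends on the direction of travel. Oveis Gharan and Saberi [18] gave a constant-factor approximation for planar graphs.

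**THEOREM 2** *The Red-Blue Tour problem in planar metrics has a deterministic $(1+\epsilon)$-approximation algorithm with running time $2^{\mathrm{poly}(1/\epsilon)}s^{O(1)}$.*

**THEOREM 3** *Suppose each edge of a connected planar graph can be traversed in both directions, at nonnegative costs that differ by a factor of at most $\alpha$. Then the cheapest closed walk through all vertices can be approximated within $1+\epsilon$ in deterministic time $2^{\mathrm{poly}(\alpha/\epsilon)}s^{O(1)}$.*

We know of no published PTAS for any of these three problems.

Our main tool is an approximate convexity property. An average of two solutions is fractional and is not itself a solution. In a planar graph, however, we can use the two solutions in alternating bands. The result is feasible, costs about the average, and carries about the average flow on *every* edge. We may therefore optimize a long list of solutions, charging the light edges only for the average flow of the list, and merge the list into one solution at the end.

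Several ingredients are borrowed. Describing a solution as a flow with connected support is familiar from many-visits TSP [8, 16], and flows are used to adjust degrees in [10]. We use the classical correspondence between planar circulations and face potentials (see [12]), and Klein's dual layering and spanners [13, 14]. The alternating bands are a discrete form of the laminates used in the calculus of variations [9]. Improving an average against its gradient goes back to Frank and Wolfe [11].

## 2 Prescribed-Degree MST

We begin with a flow problem that captures all three applications. Let $G$ be a connected plane graph with $m$ edges. Each edge $e$ has a reference direction, a forward cost $a_e\ge0$ and a backward cost $b_e\ge0$, neither more than $\alpha$ times the other. (For trees, both equal the length of $e$.) Put
$$w_e=a_e+b_e,\qquad W=\sum_e w_e,\qquad c_e(t)=\max(a_et,\,-b_et).$$
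Thus $c_e(t)$ is the cost of sending net flow $t$ along $e$. It is convex, and
$$w_e|t|\le 2\alpha\,c_e(t).\tag{1}$$
We are also given terminals, a *root* $r$, and integer *supplies* $\beta(v)$ that sum to zero. Let $B=\sum_v|\beta(v)|$. We assume $W>0$.

**DEFINITION 4 (NETWORK)** *A* network *consists of an integer flow $x$ with net outflow $\beta(v)$ at each vertex $v$, and a set $D$ of* doubled *edges. Its cost is $\sum_e c_e(x_e)+w(D)$. An edge is* usable *in a given direction if it is doubled or carries positive flow in that direction. The network is* feasible *if every terminal has a usable path to $r$.*

*In the* undirected variant, *every edge that is doubled or carries nonzero flow is usable in both directions.*

A network corresponds to a multiset of arcs of the same cost: take $|x_e|$ copies of $e$ in the direction of the flow, and one more copy in each direction if $e\in D$. Conversely, a multiset of arcs with the right supplies gives a network of no greater cost in which all of those arcs are usable. Take its net flow and double the edges that it uses in both directions.

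**THEOREM 5** *In either variant, a feasible network of cost at most $(1+\delta)\mathrm{OPT}+\delta W$ can be found in deterministic time $2^{\mathrm{poly}(\alpha/\delta)}(s+B)^{O(1)}$.*

We prove Theorem 5 in Sections 2.1 and 2.2, and derive Theorem 1 in Section 2.3. We need three preliminaries.

POTENTIALS: Let $x^0$ route the supplies along a spanning tree. The integer flows with supplies $\beta$ are exactly those of the form
$$x_e=x^0_e+\phi(\text{face left of }e)-\phi(\text{face right of }e),$$
where $\phi$ is an integer function on the faces, called a *potential*. We represent networks as pairs $(\phi,D)$.

Some optimum network has all potentials in $[-U,U]$, where $U=m(B+m+1)$. To see this, take the arcs of an optimum network, set aside a tree of arcs that witnesses feasibility, and delete all directed cycles from the rest. The rest then consists of at most $B/2+m$ simple paths. Since $|x^0_e|\le B/2$, adjacent potentials differ by at most $B+m+1$. Now set the potential of the outer face to zero.

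SEAMS: The *level* of a face is its distance from the outer face in the dual graph, counted in edges. Fix an integer $k$. For each residue $i$ modulo $k$, consider the edges that separate a level $j\equiv i$ from level $j+1$. These $k$ sets are disjoint, so the lightest of them, $F$, has $w(F)\le W/k$. We call its edges *seams*.

For the rest of the proof of Theorem 5, every network has all seams doubled. The *inner cost* of a network $N$ is
$$\mathrm{in}(N)=\sum_{e\notin F}c_e(x_e)+w(D\setminus F).$$

BONDS: A *bond* is a cut both of whose sides are connected. In a plane graph, its edges form a simple cycle of the dual. A bond *blocks* a network if it separates some terminal from $r$ and none of its edges is usable toward the side of $r$.

**LEMMA 6** *A network is feasible if and only if no bond blocks it.*

PROOF: A blocked network is clearly infeasible. Conversely, suppose the set $R$ of vertices reachable from some terminal does not contain $r$. Let $Y$ be the component of $G-R$ containing $r$. The complement of $Y$ is connected, since $R$ is connected and is adjacent to every other component of $G-R$. Every edge entering $Y$ comes from $R$, so it is not usable in that direction. □

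The Structure Theorem has two parts. The first says that the difference between two feasible networks splits into small feasible steps. The second says that their midpoint can be approximated by a feasible network.

**THEOREM 7 (STRUCTURE THEOREM)** *Let $N,N'$ be feasible networks with flows $x,x'$ and potentials in $[-U,U]$. Let $K$ be a positive integer.*

*(a) There are at most $4U+1$ feasible networks $N_j$, with potentials in $[-U,U]$ and within $K$ of the potential of $N$ on every face, whose flows $x^j$ satisfy $\sum_j(x^j-x)=x'-x$, and for which*
$$\sum_j\bigl(\mathrm{in}(N_j)-\mathrm{in}(N)\bigr)\le \mathrm{in}(N')-\mathrm{in}(N)+\frac{4\alpha}{K}\bigl(\mathrm{in}(N)+\mathrm{in}(N')\bigr).$$

*(b) In time polynomial in $K$ and $s$ we can compute $2K$ feasible networks with potentials in $[-U,U]$, whose flows average to $(x+x')/2$. Each of these flows is within $K/2$ of $(x+x')/2$ on every edge, and the average inner cost is at most*
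$$\Bigl(1+\frac{4\alpha}{K}\Bigr)\frac{\mathrm{in}(N)+\mathrm{in}(N')}{2}.$$

### 2.1 Dynamic Programming and the Algorithm

The true cost of a seam couples the potentials on its two sides. If we replace that cost by a linear price, the coupling disappears and dynamic programming applies.

**LEMMA 8** *Suppose we are given a price $\pi_e$ for each seam and at most $2K+1$ permitted values for the potential of each face. In time $(kK)^{O(k)}$ times a polynomial, we can find a feasible network with permitted potentials, if one exists, that minimizes $\mathrm{in}(N)+\sum_{e\in F}\pi_ex_e$.*

PROOF: Delete the seams from the dual graph, and call the resulting components *pieces*. The price term is a constant plus a linear function of the potentials. So the objective is a constant plus one term for each piece.

Feasibility also separates over the pieces. A blocking bond contains no seam, so its dual cycle lies in a single piece $P$. Let $H$ be obtained from $G$ by contracting all edges outside $P$. Then $H$ is the planar dual of $P$, and its bonds are the bonds of $G$ that lie in $P$. By the argument of Lemma 6, none of these blocks the network exactly when the image of each terminal in $H$ has a usable path to the image of $r$. We can therefore solve each piece separately. A piece without edges is trivial.

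Draw $P$ and $H$ together, and put a node at the crossing of each edge with its dual. This gives a planar graph $J$ whose nodes are the faces in the piece, the edges of the piece, and the vertices of $H$. We claim that $J$ has radius $O(k)$.

The piece lies in a range of at most $k$ consecutive levels, and each of its faces has a descending path within $P$ to the lowest level of that range. If the lowest level is 0, the outer face serves as a center. Otherwise, the faces of all still lower levels form a connected subgraph of the dual that is disjoint from $P$. They therefore lie in a single face of $P$, that is, in a single vertex of $H$. That vertex is at distance 2 in $J$ from each lowest-level face of the piece. This proves the claim. Hence we can construct a tree decomposition of $J$ of width $O(k)$ [20].

We choose the network together with a witness of feasibility. The witness is a connected subgraph of $H$ that contains the images of the root and the terminals, with each of its edges oriented in a usable direction. The root has no outgoing edge in it, and each of its other vertices has exactly one. A subproblem at a bag specifies:

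(a) The potential of each face in the bag.

(b) For each edge in the bag, the potentials on its two sides, whether it is doubled, and its orientation in the witness, if it belongs to the witness.

(c) For each vertex of $H$ in the bag, whether it is in the witness and whether its outgoing edge has been chosen.

(d) The partition of the witness nodes in the bag into the components formed so far.

There are $(kK)^{O(k)}$ subproblems per bag. Each cost is attached to a single node of $J$. Consistency of (a), (b) and (c) is checked along the edges of $J$, and connectivity is enforced through (d), as in the usual dynamic program for Steiner tree. □

We now prove Theorem 5, assuming the Structure Theorem.

SPECIFICATION OF PARAMETERS: Assume $\delta\le1/2$, and set
$$K=\lceil4\alpha/\delta\rceil,\qquad k=\lceil K^2/\delta\rceil,\qquad \eta=\frac{\delta W}{4U+1}.$$
Let $M$ be the least power of two that is at least $2K^2(4U+1)/\delta$. Note that $K^2w(F)\le\delta W$.

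We smooth the costs of the seams. Let $h(t)=(1+t^2)/2$ for $|t|\le1$ and $h(t)=|t|$ otherwise, and put
$$g_e(t)=\frac{a_e-b_e}{2}\,t+\frac{w_e}{2}\,h(t).$$
The function $g_e$ is convex and differentiable, and
$$c_e(t)\le g_e(t)\le c_e(t)+\frac{w_e}{4},\qquad g_e(t+u)\le g_e(t)+g_e'(t)\,u+\frac{w_eu^2}{4}.\tag{2}$$

The algorithm maintains a list of feasible networks. Let $I$ be their average inner cost and $\bar x$ their average flow. The *value* of the list is
$$\Psi=I+\sum_{e\in F}g_e(\bar x_e).$$
Both terms are nonnegative. The list starts with $M$ copies of the network that has potential zero and every edge doubled, so initially $\Psi\le(B+2)W$.

STEP 1: IMPROVING THE LIST. Set $\pi_e=g_e'(\bar x_e)$ for each seam, and write $L(N)=\mathrm{in}(N)+\sum_{e\in F}\pi_ex_e$. For each member of the list, use Lemma 8 to minimize $L$ over feasible networks whose potentials lie in $[-U,U]$ and within $K$ of that member's. If this lowers $L$ by at least $\eta$ for some member, replace that one member, recompute the prices, and repeat.

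A replacement changes each $\bar x_e$ by at most $2K/M$. By (2), the change in $\Psi$ is at most
$$-\frac{\eta}{M}+\frac{WK^2}{M^2}\le-\frac{\eta}{2M}.$$
So there are at most $2M(B+2)(4U+1)/\delta$ replacements.

CLAIM 1: *When Step 1 ends, $(1-\delta)\Psi\le(1+\delta)\mathrm{OPT}+2\delta W$.*

PROOF: Take an optimum network with potentials in $[-U,U]$ and double its seams. Call the result $N^*$ and its flow $x^*$. Let $N$ be a member of the list, with flow $x$. Apply Theorem 7(a) to $N$ and $N^*$. Each resulting network $N_j$ was a candidate in Step 1, so $L(N_j)-L(N)>-\eta$. Summing over $j$ gives
$$-\delta W\le(1+\delta)\,\mathrm{in}(N^*)-(1-\delta)\,\mathrm{in}(N)+\sum_{e\in F}\pi_e(x^*_e-x_e).$$
Average this over the list. By convexity, $\pi_e(x_e^*-\bar x_e)\le g_e(x^*_e)-g_e(\bar x_e)$. Hence
$$(1-\delta)I+\sum_{e\in F}g_e(\bar x_e)\le(1+\delta)\,\mathrm{in}(N^*)+\sum_{e\in F}g_e(x_e^*)+\delta W.$$
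The left side is at least $(1-\delta)\Psi$. By (2), the right side is at most $(1+\delta)\mathrm{OPT}+w(F)/4+\delta W$. □

STEP 2: MERGING THE LIST. Perform one round for each $j=\log_2M,\ldots,2,1$. At the start of round $j$ the list has $2^j$ members, which we pair up arbitrarily. For each pair in turn, apply Theorem 7(b) with parameter $K_j=j^2K$, and replace the pair by two copies of whichever resulting network makes $\Psi$ smallest. At the end of the round discard one copy from each pair. This does not change $\Psi$. Output the network that remains after round 1.

CLAIM 2: *Round $j$ raises the value from $\Psi$ to at most $(1+\delta/j^2)\Psi+K_j^2\,w(F)/2^{j+3}$.*

PROOF: It suffices to bound the expected increase when a pair $N,N'$ is replaced by two copies of a uniformly random one of its $2K_j$ candidates. The expected increase in $I$ is at most
$$\frac{\delta}{j^2}\cdot\frac{\mathrm{in}(N)+\mathrm{in}(N')}{2^j}.$$
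Over all pairs these bounds sum to at most $(\delta/j^2)\Psi$.

The change in $\bar x_e$ has mean zero and absolute value at most $K_j/2^j$. So the linear term in (2) vanishes in expectation, and the seam term of $\Psi$ increases by at most $w(F)K_j^2/4^{j+1}$ in expectation. There are $2^{j-1}$ pairs. □

BOUNDING THE COST: We have $\prod_j(1+\delta/j^2)\le e^{2\delta}$, and
$$\sum_j\frac{K_j^2\,w(F)}{2^{j+3}}\le\delta W\sum_j\frac{j^4}{2^{j+3}}=O(\delta W).$$
When the list has one member, that network costs at most $\Psi+w(F)$. The two claims therefore bound the cost of the output by $(1+O(\delta))\mathrm{OPT}+O(\delta W)$.

The algorithm makes a number of calls to Lemma 8 that is polynomial in $s$, $B$ and $\alpha/\delta$, each with $k=O(\alpha^2/\delta^3)$. Dividing $\delta$ by a constant gives Theorem 5. □

**REMARK 1** Using the same parameter in every round would lose a factor $1+\delta$ in each of the $\log_2M$ rounds. The early rounds can afford a much larger parameter because each member then has little influence on $\bar x$.

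### 2.2 Proof of Structure Theorem

Both parts come from one operation. Let $N=(\phi,D)$ and $N'=(\phi',D')$, and put $\Delta=\phi'-\phi$. If $\Delta$ takes the values $p\le q$ on the two sides of an edge $e$, the *span* of $e$ is $\{p,p+1,\ldots,q\}$. Note that $q-p=|x'_e-x_e|$.

**DEFINITION 9 (SPLICE)** *Let $A$ be a set of integers. Define $\sigma_A:\mathbb Z\to\mathbb Z$ by $\sigma_A(0)=0$, with $\sigma_A(t+1)-\sigma_A(t)$ equal to 1 if $t\in A$ and to 0 otherwise. Call an edge* new *if its span is contained in $A$,* old *if its span is disjoint from $A$, and* mixed *otherwise.*

*The* splice *$N_A$ has potential $\phi(f)+\sigma_A(\Delta(f))$ on each face $f$. Its doubled edges are the old edges in $D$, the new edges in $D'$, and all mixed edges.*

Seams belong to both $D$ and $D'$, so they remain doubled. The potential of the splice lies between $\phi$ and $\phi'$ on each face, so it remains in $[-U,U]$.

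If $p<q$, the flow of the splice on $e$ is
$$(1-\lambda)\,x_e+\lambda\,x'_e,\qquad\text{where }\lambda=\frac{|A\cap\{p,\ldots,q-1\}|}{q-p}.\tag{3}$$
If $p=q$, it is the common value $x_e=x'_e$. In particular, the splice agrees with $N$ on old edges and with $N'$ on new edges, both in flow and in doubling.

The next lemma takes the place of a patching lemma.

**LEMMA 10 (SPLICING LEMMA)** *If $N$ and $N'$ are feasible, then so is every splice.*

PROOF: Suppose a bond blocks $N_A$. It contains no doubled edge, so each of its edges is old or new. These edges form a cycle of the dual. Two consecutive edges of the cycle share a face $f$, and $\Delta(f)$ belongs to both of their spans. So they cannot be one old and one new.

Hence the edges of the bond are all old or all new. In the first case it blocks $N$, and in the second it blocks $N'$. Either conclusion contradicts Lemma 6. □

It remains to choose the sets $A$ so that few edges are mixed. Their cost will be charged to
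$$Z=\sum_{e\notin F}w_e\,|x'_e-x_e|\le2\alpha\bigl(\mathrm{in}(N)+\mathrm{in}(N')\bigr),\tag{4}$$
where the inequality follows from (1).

PROOF: (Of Structure Theorem, part (a)) Cut the integers into blocks of $K$ consecutive values, with a uniformly random offset. Let $A_1,A_2,\ldots$ be the blocks that meet $[-2U,2U]$, and let $N_j=N_{A_j}$. There are at most $4U+1$ of them, and Lemma 10 shows that they are feasible.

Since $|\sigma_{A_j}|\le K$, each potential is within $K$ of $\phi$. Since $\sum_j\sigma_{A_j}(t)=t$ for $|t|\le2U$, the changes in potential sum to $\Delta$, and so the changes in flow sum to $x'-x$.

Fix an edge $e\notin F$. If $x_e\ne x'_e$, the coefficients $\lambda$ in (3) sum to 1 over the blocks. Convexity then gives
$$\sum_j\bigl(c_e(x^j_e)-c_e(x_e)\bigr)\le c_e(x'_e)-c_e(x_e).$$
If $x_e=x'_e$, both sides are zero.

Now consider the cost of doubling $e$. Let $\nu$ be the number of block boundaries inside its span, so that $\mathbb E[\nu]=|x'_e-x_e|/K$. Write $[e\in D]$ for the indicator of $e\in D$.

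- If $\nu=0$, then $e$ is new for one block and old for the others. The changes in its doubling cost sum to $w_e([e\in D']-[e\in D])$.
- If $\nu\ge1$, then $e$ is mixed for $\nu+1$ blocks and old for the others. The changes sum to $w_e(\nu+1)(1-[e\in D])$.

In both cases the sum is at most $w_e([e\in D']-[e\in D])+2\nu w_e$. Adding over all $e\notin F$ gives
$$\mathbb E\sum_j\bigl(\mathrm{in}(N_j)-\mathrm{in}(N)\bigr)\le\mathrm{in}(N')-\mathrm{in}(N)+\frac{2Z}{K}.$$
Some offset achieves this bound, and (4) completes the proof. □

PROOF: (Of Structure Theorem, part (b)) For $\theta=0,\ldots,2K-1$ take the splice with
$$A=\{t:\ (t-\theta)\bmod 2K<K\}.$$
These splices are feasible by Lemma 10. Regard $\theta$ as uniformly random.

Each integer lies in $A$ with probability $1/2$, so $\mathbb E[\lambda]=1/2$ in (3). The expected flow is therefore $(x+x')/2$. By convexity, its expected cost on $e$ is at most $(c_e(x_e)+c_e(x'_e))/2$. Among any $\ell$ consecutive integers, the number that lie in $A$ is within $K/2$ of $\ell/2$. By (3), the flow on each edge is always within $K/2$ of its mean.

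An edge is old with probability at most $1/2$, and new with probability at most $1/2$. For each $t$, exactly one of $t$ and $t+1$ lies in $A$ with probability $1/K$. So $e$ is mixed with probability at most $|x'_e-x_e|/K$. The expected inner cost is thus at most $(\mathrm{in}(N)+\mathrm{in}(N'))/2+Z/K$, and (4) completes the proof. □

### 2.3 From Networks to Trees

Consider a prescribed-degree instance. By adding edges of length zero, we may assume that the terminals are distinct vertices. Choose a terminal $r$ as the root, and let $a_e=b_e$ be the length of $e$. Set $\beta(r)=-d(r)$, set $\beta(v)=2-d(v)$ at the other terminals, and set $\beta=0$ elsewhere. Then $B=O(n)$.

**LEMMA 11** *Every tree with the prescribed degrees gives a feasible network of no greater cost. Conversely, a feasible network can be turned into such a tree of no greater cost, in time polynomial in $s$ and its number of arcs.*

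PROOF: Given a tree, direct its edges toward $r$ and replace each by a shortest path. The resulting arcs have supplies $\beta$ and lead from every terminal to $r$.

For the converse, let $X$ be the multiset of arcs of a feasible network. Add an auxiliary vertex with one arc to each terminal $v\ne r$, with $d(v)-1$ arcs from each such $v$, and with $d(r)$ arcs from $r$. Every vertex now has equal indegree and outdegree. Split the arcs into closed walks and cut these at the auxiliary vertex.

This partitions $X$ into a walk $Q_v$ starting at each terminal $v\ne r$, possibly of length zero, and some leftover closed walks. Let $p(v)$ be the terminal at which $Q_v$ ends. Each terminal $u\ne r$ occurs $d(u)-1$ times as a value of $p$, and $r$ occurs $d(r)$ times. If $p$ has no cycle (a fixed point counts as a cycle), then the edges $\{v,p(v)\}$ form a tree with the prescribed degrees. It costs no more than $X$.

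Otherwise let $C$ be a cycle of $p$. Its *trace* is the set of vertices on the walks $Q_u$ with $u\in C$. Let $z$ be a vertex of the trace whose directed path to $r$ in $X$ has the fewest arcs. Such a path exists because the trace contains a terminal. Say $z$ lies on $Q_u$, where $u\in C$. We show how to reduce the number of cycles, or else keep that number and move the trace closer to $r$.

If $z\ne r$, let $a$ be the first arc of this path. By the choice of $z$, it lies on no walk of $C$. If it lies on a leftover closed walk, insert that walk into $Q_u$, which moves the trace closer. Otherwise $a$ lies on some $Q_v$ with $v\notin C$, and we cut $Q_v$ just before $a$. If instead $z=r$, choose any $v$ with $p(v)=r$, and cut $Q_v$ at its end.

Now cut $Q_u$ at $z$ and exchange the final parts of $Q_u$ and $Q_v$. This swaps $p(u)$ and $p(v)$, and preserves the number of walks ending at each terminal. There are two cases, according to the old map $p$.

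1. Iterating $p$ from $v$ never reaches $C$. This includes the case $z=r$. If $v$ lies on another cycle, the exchange merges that cycle with $C$. Otherwise it destroys $C$ and creates no cycle. Either way, the number of cycles drops.

2. Iterating $p$ from $v$ reaches $C$. The exchange replaces $C$ by another cycle through $u$. The new $Q_u$ contains $a$, so the new trace is closer to $r$.

By continuing with the same cycle, we reduce the number of cycles within $|V(G)|$ steps. There are fewer than $n$ cycles at the start. □

To absorb the additive error in Theorem 5 we use a known result.

**LEMMA 12 (SUBSET SPANNER [13])** *Given a planar graph with nonnegative edge lengths, a set of terminals, and $0<\epsilon<1$, one can find in polynomial time a subgraph that preserves all distances between terminals within a factor $1+\epsilon$. Its total length is $O(\epsilon^{-4})$ times that of a minimum Steiner tree on the terminals.*

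PROOF: (Of Theorem 1) Let $\mathrm{OPT}$ be the cost of an optimum tree. It is at least the length of a minimum Steiner tree. Replace the graph by the component of the spanner that contains the terminals. Now $W=O(\epsilon^{-4})\mathrm{OPT}$, and by Lemma 11 there is a feasible network of cost at most $(1+\epsilon)\mathrm{OPT}$.

Theorem 5 with $\delta=\epsilon^5$ finds one of cost $(1+O(\epsilon))\mathrm{OPT}$. Its potentials lie in $[-U,U]$, so it has polynomially many arcs. Convert it to a tree by Lemma 11, and rescale $\epsilon$. □

## 3 Red-Blue Tours

Only the translation between solutions and networks changes. Assume there are at least two terminals of each color. Give each red terminal supply $2$, each blue terminal supply $-2$, and every other vertex supply zero. Take any terminal as the root, and use the undirected variant of Definition 4.

**LEMMA 13** *Every alternating tour gives a feasible network of no greater cost. Conversely, a feasible network can be turned into an alternating tour of no greater cost, in time polynomial in $s$ and its number of arcs.*

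PROOF: Given a tour, direct each of its edges from red to blue and replace it by a shortest path.

Conversely, take the arcs of a feasible network and discard those outside the connected component of the terminals. Split the remaining arcs into closed walks and red-to-blue walks, with two walks starting at each red terminal and two ending at each blue terminal. As long as closed walks remain, connectivity implies that one of them meets a red-to-blue walk, and we insert it there.

The ends of the walks now define a 2-regular bipartite multigraph on the terminals. Suppose it has more than one cycle. By connectivity, two walks from different cycles share a vertex. Exchange their parts after that vertex. This replaces red-blue edges $u_1v_1$ and $u_2v_2$ by $u_1v_2$ and $u_2v_1$, which merges the two cycles without changing the total length of the walks. Repeat until one cycle remains, and shortcut each walk. □

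PROOF: (Of Theorem 2) A tour costs at least as much as a minimum Steiner tree on the terminals. Apply Lemma 12, then Theorem 5 with $\delta=\epsilon^5$, and then Lemma 13, exactly as in the proof of Theorem 1. □

## 4 Tours with Asymmetric Costs

Make every vertex a terminal and set all supplies to zero. The arcs of a feasible network then form a connected graph with equal indegree and outdegree at every vertex, so they have an Euler tour. Conversely, a closed walk through all vertices gives a feasible network.

What remains is a spanner that respects both directions of travel. We obtain one by running the greedy planar construction of [1, 14] once for each direction.

**LEMMA 14** *Under the hypotheses of Theorem 3, and for $0<\epsilon<1$, one can find in polynomial time a spanning subgraph that preserves all directed distances within a factor $1+\epsilon$ and has $W=O(\alpha^2/\epsilon)\,\mathrm{OPT}$.*

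PROOF: Let $T$ be a minimum spanning tree for the weights $w_e$. An optimum walk connects all vertices, so (1) gives $w(T)\le2\alpha\,\mathrm{OPT}$. We keep all edges of $T$.

The walk around $T$ in the plane uses each tree edge once in each direction, and costs $w(T)$. Number its positions from start to finish. Each non-tree edge joins two positions $i\le j$, and we call its cost in the direction from $i$ to $j$ its *forward cost*. By planarity, any two of the intervals $[i,j]$ are nested or have disjoint interiors.

Maintain a path from the first position to the last, initially the whole walk. Process the non-tree edges in order of increasing $j-i$. When an edge is processed, both of its positions are still on the path, since no earlier interval contains either in its interior. If the part of the path from $i$ to $j$ costs more than $1+\epsilon$ times the forward cost of the edge, keep the edge and substitute it for that part. Otherwise, that part is already an adequate replacement for the edge in the forward direction.

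Each substitution lowers the cost of the path by more than $\epsilon$ times the forward cost of the edge. So the edges kept have total forward cost at most $w(T)/\epsilon$, and total weight at most $2\alpha\,w(T)/\epsilon$.

Repeat the procedure with the walk reversed, and take the union of all edges kept. Each direction of each edge now has a replacement costing at most $1+\epsilon$ times as much. □

PROOF: (Of Theorem 3) Apply Theorem 5 to this subgraph with $\delta=\epsilon^2/\alpha^2$. The resulting network costs $(1+O(\epsilon))\mathrm{OPT}$. Output an Euler tour of its arcs, and rescale $\epsilon$. □

## 5 Conclusions

Is there a PTAS in planar metrics when the degrees are only bounded from above, as in [4]? Our proof does not give one. Two feasible trees may then have different degrees, so the difference of their flows need not be a circulation, and there is no potential whose bands we can alternate.

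Other extensions meet specific obstacles as well. On surfaces of higher genus a bond may consist of several dual cycles, and the proof of the Splicing Lemma no longer applies. For planar asymmetric TSP with one-way edges, the cost of doubling the mixed edges is no longer controlled by (1).

Our polynomial has degree independent of $\epsilon$, but the degree is large. We do not know whether these problems admit schemes that run in nearly linear time.
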